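# The Sample Size Needed for Decomposable Covariance Selection to Reach a Minimum Triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Bayesian covariance selection is restricted to decomposable graphs and the number of variables $v$ is fixed, the posterior converges to the triangulations of the true graph that have the fewest edges. We determine how slow this convergence can be. Suppose that the precision matrix has eigenvalues bounded away from zero and infinity and nonzero entries bounded away from zero, and that the G-prior is combined with the uniform or multiplicity correction prior on graphs. As $v\to\infty$, the worst-case sample size is $\exp\{(1+o(1))v^2/(1+e^2)\}$. At smaller sample sizes $n\gg v^2$, the worst-case number of edges beyond the minimum is, up to rounding, $(1+o(1))v^2/\{(1+e^2)\log(nv)\}$. The constant is approached by graphs of bounded degree, with the degree and signal bounds depending on the accuracy required. We also show that every prior depending only on the number of edges needs of order $v^3$ observations in the worst case, and that a sufficiently strong edge penalty attains this order.

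**Keywords:** Gaussian graphical models, covariance selection, decomposable, minimum fill-in, hyper-inverse Wishart, lower bounds

## 1 Introduction

Covariance selection (Dempster 1972; Lauritzen 1996) describes the zeros of a precision matrix by a graph. Bayesian implementations often search only among decomposable graphs, whose marginal likelihoods have a closed form (Dawid and Lauritzen 1993; Jones et al. 2005; Scott and Carvalho 2008). Fitch, Jones and Massam (2014) studied the effect of this restriction when the true graph is not decomposable. They found that in fixed dimension the posterior settles on triangulations that add as few edges as possible, and that log Bayes factors between such triangulations are bounded in probability. In their experiments on cycles, triangulations were selected once $n$ reached roughly $12v$.

Two notions need to be distinguished. A triangulation is *minimum* if no other has fewer edges, and *inclusion-minimal* if it contains no other. The "minimal triangulations" of Fitch et al. are the minimum ones. The closest subsequent work, Niu, Pati and Mallick (2021), proves concentration on the inclusion-minimal triangulations in growing dimension. It uses a strong edge penalty and conditions that include $v=O(n^\alpha)$ with $\alpha<1/3$. Lee and Cao (2021) allow much larger $v$, but assume a decomposable true graph. We know of no lower bound on the sample size needed for the original conclusion of Fitch et al.

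We show that, with the priors used in their experiments, the logarithm of the worst-case sample size is asymptotic to $v^2/(1+e^2)$. The upper bound assumes bounded eigenvalues and a minimum signal. The lower bound holds, to within $\epsilon v^2$, for well-conditioned models whose degree is bounded and whose nonzero partial correlations do not shrink with $v$. Without the decomposability restriction, the graphs of such models can be recovered from $O(\log v)$ observations (Misra et al. 2020). In our examples the posterior also avoids every triangulation within $\xi v^2$ edges of a minimum one, for a constant $\xi>0$. A stronger edge penalty reduces the requirement to order $v^3$, and no prior on the number of edges does better.

The cause is that the hyper-inverse Wishart marginal likelihood charges more for an edge in a large clique than for an edge in a small one. This is visible in the one-edge Bayes factor of Armstrong et al. (2009). Over a whole triangulation the difference can reach order $v^2$, whereas an additional edge costs only about $\frac12\log(nv)$.

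To exploit this we need sparse graphs with two triangulations of very different shape and almost exactly the same size. It is known that minimum fill-in can conflict with other measures of a triangulation (Luce and Ng 2014; Dereniowski and Stański 2018), and that sparse random graphs can require quadratic fill-in (Lipton et al. 1979). Our construction builds on these ideas. Its new features are that it approaches the extremal difference in shape and prescribes the difference in size exactly, while keeping the degree bounded.

Section 2 proves the statistical results from a proposition about graphs, which is proved in Section 3. Section 4 gives a small explicit example, and Section 5 discusses the scope of the results. Four supporting lemmas are proved in the appendix.

## 2 Asymptotic behavior of the posterior

### 2.1 Preliminaries

Graphs have vertex set $V=\{1,\dots,v\}$ and are identified with their edge sets, so $|H|$ is the number of edges of $H$. Put $m=\binom v2$. Let $P_H$ be the set of positive definite matrices with zeros at the non-edges of $H$. A *triangulation* of $\mathcal G$ is a decomposable graph $H\supseteq\mathcal G$. If $f$ is the number of edges in a minimum triangulation, the *excess* of $H$ is $|H|-f$.

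The rows of the $n\times v$ matrix $X$ are independent $N_v(0,\Sigma)$ vectors, with $\Omega=\Sigma^{-1}\in P_{\mathcal G}$, and $S=X^TX/n$. **Throughout, $v\to\infty$, $n/v\to\infty$, and the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$.** For $0<\rho\le\kappa$, we say that $\Omega$ has *signal* $\rho$ if $|\Omega_{ab}|\ge\rho$ on every edge of $\mathcal G$.

A graph is decomposable exactly when it has a *perfect ordering*, in which the earlier neighbors $\mathrm{pa}(i)$ of each vertex $i$ form a complete set. Write $d_i=|\mathrm{pa}(i)|$, so that $\sum_i d_i=|H|$. Decomposability is preserved by deleting a vertex, by attaching a new vertex to a complete set, and by joining a vertex to all the others.

Let $\Phi_{i|B}=\Phi_{ii}-\Phi_{iB}\Phi_B^{-1}\Phi_{Bi}$. The hyper-inverse Wishart normalizing constant (Dawid and Lauritzen 1993) can be written as

$$h(H,\delta,\Phi)=\prod_i 2^{\delta/2+d_i}\pi^{d_i/2}\,\Gamma\Big(\frac{\delta+d_i}2\Big)\,\Phi_{i|\mathrm{pa}(i)}^{-(\delta+d_i)/2}\,(\det\Phi_{\mathrm{pa}(i)})^{-1/2},$$

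and $p(X|H)\propto h(H,\delta^*,\Phi^*)/h(H,\delta,\Phi)$. We treat both specifications discussed by Fitch et al.

* The *G-prior* (Carvalho and Scott 2009) has $(\delta,\Phi)=(1,S)$ and $(\delta^*,\Phi^*)=(n,nS)$. For this prior set $\tau=1$ and $\nu=0$.
* The *fixed prior* (Jones et al. 2005) has $\Phi=\tau I$, with $\delta,\tau>0$ constant, and $(\delta^*,\Phi^*)=(\delta+n,\tau I+nS)$. For this prior set $\nu=2\log\kappa$.

Except in Section 2.4, the prior on decomposable graphs is

$$p(H)\propto e^{-\lambda|H|}\binom m{|H|}^{-\gamma},\qquad \lambda\ge0,\quad\gamma\in\{0,1\},\tag{1}$$

where $\lambda$ may depend on $n$ and $v$. This includes the uniform prior, Bernoulli priors with edge probability at most $1/2$, and the multiplicity correction prior ($\lambda=0$, $\gamma=1$). Define

$$\beta=\log(nv)+2\lambda,\qquad c_*=\frac1{1+e^2}=0.1192\ldots$$

With probability at least $1-2e^{-v/2}$, the singular values of an $n\times v$ standard Gaussian matrix lie within $2\sqrt v$ of $\sqrt n$ (Davidson and Szarek 2001, Theorem II.13). Hence the event

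$$\mathcal E=\{(1-\theta)\Sigma\preceq S\preceq(1+\theta)\Sigma\},\qquad\theta=5\sqrt{v/n},$$

has probability tending to one.

### 2.2 Triangulations of nearly equal size

For the G-prior, substitution gives

$$p(X|H)\propto\prod_i\frac{\Gamma((n+d_i)/2)}{\Gamma((1+d_i)/2)}\,n^{-d_i}\,S_{i|\mathrm{pa}(i)}^{-(n-1)/2}.\tag{2}$$

For the fixed prior, with $\Psi=S+\tau I/n$, it gives

$$p(X|H)\propto\prod_i\frac{\Gamma((n+\delta+d_i)/2)}{\Gamma((\delta+d_i)/2)}\Big(\frac\tau n\Big)^{d_i}\Psi_{i|\mathrm{pa}(i)}^{-(n+\delta+d_i)/2}(\det\Psi_{\mathrm{pa}(i)})^{-1/2}.$$

We express both in terms of

$$T(H)=n\Big\{\sum_i\log S_{i|\mathrm{pa}(i)}-\log\det S\Big\},\qquad Q(H)=\sum_i d_i\log(d_i/v),$$

with $0\log0=0$. The quantity $Q(H)\in[-v^2/e,0]$ does not involve the data. The quantity $T(H)$ is the deviance,

$$T(H)=n\min_{\Omega'\in P_H}\{\operatorname{tr}(\Omega'S)-\log\det(\Omega'S)-v\}\ge0.\tag{3}$$

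Taking $\Omega'=\Omega$ shows that, on $\mathcal E$, every triangulation has $T(H)\le nv\theta^2=25v^2$.

Uniformly for $0\le d<v$, Stirling's formula yields

$$\log\frac{\Gamma((\delta^*+d)/2)}{\Gamma(\delta^*/2)}=\frac d2\log\frac n2+O(v^2/n),\qquad \log\Gamma\Big(\frac{\delta+d}2\Big)=\frac d2\log\frac d{2e}+O(\log v).$$

On $\mathcal E$ we also have $\log S_{i|\mathrm{pa}(i)}=O(1)$, $\ n\log(\Psi_{i|\mathrm{pa}(i)}/S_{i|\mathrm{pa}(i)})=O(1)$, and

$$\big|d_i\log\Psi_{i|\mathrm{pa}(i)}+\log\det\Psi_{\mathrm{pa}(i)}\big|\le2d_i(\log\kappa+o(1)).$$

Summing over $i$, we obtain on $\mathcal E$, for either prior and uniformly over decomposable $H$,

$$-2\log p(X|H)=\mathrm{const}+T(H)+|H|\log\frac{nv}{e\tau^2}+Q(H)+r(H),\qquad|r(H)|\le\Big(\frac\nu2+o(1)\Big)v^2,\tag{4}$$

where the constant does not depend on $H$. The next three lemmas control $Q$ and $T$.

**Lemma 1:** (a) $Q(H)$ does not depend on the perfect ordering. For each $\epsilon>0$ there is $\xi>0$ such that, for large $v$, $|H\triangle H'|\le\xi v^2$ implies $|Q(H)-Q(H')|\le\epsilon v^2$.

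(b) If $|H|-|H'|=o(v^2)$, then $|Q(H)-Q(H')|\le(c_*+o(1))v^2$.

**Lemma 2:** Let $k=o(v^2)$, and let $\mathcal N_k$ be the set of triangulations with excess at most $k$. Then $|\mathcal N_k|=e^{o(v^2)}$ and $\max_{H\in\mathcal N_k}|T(H)-(m-f)|=o_p(v^2)$.

**Lemma 3:** Suppose that $\Omega$ has signal $\rho$ and $n\rho^2/v\to\infty$. On $\mathcal E$, for large $v$, every decomposable $H\not\supseteq\mathcal G$ satisfies

$$T(H)\ge\frac{jn\rho^2}{32\kappa^2}\quad\text{and}\quad|H|\ge f-2jv$$

for some integer $j\ge1$.

**Proofs:** see the appendix.

By (4) and Lemma 2, uniformly over $H,H'\in\mathcal N_k$,

$$-2\log\frac{p(X|H)}{p(X|H')}\ge(|H|-|H'|)\log(nv)+Q(H)-Q(H')-(\nu+o_p(1))v^2.\tag{5}$$

If $|H|$ and $|H'|$ differ by $j\le k$, the binomial coefficients in (1) differ by a factor of at most $\binom mj=e^{o(v^2)}$. Therefore

$$-2\log\frac{p(H|X)}{p(H'|X)}\ge(|H|-|H'|)\beta+Q(H)-Q(H')-(\nu+o_p(1))v^2.\tag{6}$$

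### 2.3 The number of edges beyond the minimum

We first dispose of triangulations with very large excess. Let $H_0$ be a minimum triangulation, $C_0=27+\nu$, and $\beta'=\beta-\log(e\tau^2)$, which lies in $[\beta/2,2\beta]$ for large $v$. On $\mathcal E$, (1) and (4) give, for every decomposable $H$,

$$-2\log\frac{p(H|X)}{p(H_0|X)}\ge T(H)+(|H|-f)\beta'-C_0v^2.\tag{7}$$

There are at most $2^m\le e^{v^2/2}$ graphs. Those for which the right side of (7) is at least $2v^2$ thus have total posterior probability at most $e^{-v^2/2}$. In particular, this applies to the triangulations outside

$$\mathcal N=\mathcal N_{\bar k},\qquad\bar k=2(C_0+2)v^2/\beta=o(v^2).$$

**Theorem 1:** There is a constant $C=C(\kappa)$ with the following property. Suppose that $\Omega$ has signal $\rho$ and $n\rho^2\ge Cv(v+\beta)$. Then, for every $\epsilon>0$, the posterior probability of the triangulations with excess at most $(c_*+\nu+\epsilon)v^2/\beta$ tends to one in probability.

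**Proof:** Take $C=32\kappa^2(C_0+2)$. If $H\not\supseteq\mathcal G$, Lemma 3 shows that the right side of (7) is at least

$$j\Big(\frac{n\rho^2}{32\kappa^2}-4v\beta\Big)-C_0v^2\ge2v^2.$$

The posterior therefore concentrates on $\mathcal N$. Suppose that $H\in\mathcal N$ has larger excess than stated. Then (6) and Lemma 1(b) give $p(H|X)/p(H_0|X)\le\exp\{-(\epsilon-o_p(1))v^2/2\}$, uniformly in $H$. There are only $e^{o(v^2)}$ such graphs. □

The converse rests on the following result, which is proved in Section 3.

**Proposition 1:** For each $\epsilon>0$ there is $D$ with the following property. Let $k=o(v^2)$ be a nonnegative integer. For large $v$ there is a graph $\mathcal G$ of maximum degree at most $D$, with a minimum triangulation $H_0$ and a triangulation $H^*$ of excess exactly $k$, such that

$$Q(H)-Q(H^*)\ge(c_*-\epsilon)v^2$$

for $H=H_0$ and for every triangulation $H$ of excess less than $k$.

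**Theorem 2:** For each $\epsilon>0$ there are $D$ and $\xi>0$ with the following property. Suppose that

$$k=\lfloor(c_*-\nu-\epsilon)v^2/\beta\rfloor\ge1.$$

Then there are graphs $\mathcal G$ of maximum degree at most $D$ such that, for any $\Omega\in P_{\mathcal G}$ satisfying the eigenvalue bounds, the following two sets have posterior probability tending to zero in probability:

* the triangulations of excess less than $k$;
* the triangulations that differ from some minimum triangulation in at most $\xi v^2$ edges.

**Proof:** Apply Proposition 1 and Lemma 1(a), each with $\epsilon/3$. Since $k\ge1$, the proposition covers every minimum triangulation. Thus every $H$ in either set has $Q(H)-Q(H^*)\ge(c_*-2\epsilon/3)v^2$. It also has

$$(|H|-|H^*|)\beta\ge-k\beta\ge-(c_*-\nu-\epsilon)v^2.$$

We may restrict attention to $H\in\mathcal N$, and $H^*\in\mathcal N$. By (6), $p(H|X)/p(H^*|X)\le\exp\{-(\epsilon/3-o_p(1))v^2/2\}$. Summing over $e^{o(v^2)}$ graphs completes the proof. □

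If $\mathcal G$ has maximum degree at most $D$ and adjacency matrix $A_{\mathcal G}$, then

$$\Omega=I+\rho A_{\mathcal G},\qquad\rho=(1-1/\kappa)/D,\tag{8}$$

satisfies the eigenvalue bounds and has constant signal. Both theorems apply to these models when $n\gg v(v+\beta)$, and for the G-prior their bounds match. Comparing the bounds with one gives the sample size threshold.

**Corollary 1:** Use the G-prior and (1) with $\lambda=o(v^2)$, and fix $\epsilon>0$.

(a) If $\log n\ge(c_*+\epsilon)v^2$ and $\Omega$ has constant signal, the posterior probability of the minimum triangulations tends to one in probability.

(b) If $\log n\le(c_*-\epsilon)v^2$, there are models of bounded degree and constant signal for which it tends to zero in probability.

We can also quantify Theorem 3 of Fitch et al. Under the G-prior, (5) and Lemma 1(b) bound the log Bayes factor between any two minimum triangulations by $(c_*/2+o_p(1))v^2$. Proposition 1 with $k=0$ shows that bounded-degree graphs come within $\epsilon v^2$ of this bound.

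### 2.4 Other priors on the number of edges

Theorem 1 suggests taking $\lambda$ of order $v^2$. A penalty of that size, however, rewards the deletion of a true edge from a long cycle. No prior on the number of edges escapes this conflict.

**Theorem 3:** Use either the G-prior or the fixed prior.

(a) There are constants $c,\rho,D>0$ such that the following holds whenever $n\le cv^3$. For any graph prior of the form $p(H)=p_{|H|}>0$, possibly depending on $n$ and $v$, there are models with signal $\rho$ and maximum degree at most $D$ for which the posterior probability of the minimum triangulations tends to zero in probability.

(b) For each fixed $\rho>0$ there is $C'$ such that, under (1) with $\lambda=(c_*+\nu)v^2$, this probability tends to one in probability whenever $n\ge C'v^3$ and $\Omega$ has signal $\rho$.

**Proof:** Part (b) follows from Theorem 1 with $\epsilon=c_*/2$, since the bound on the excess is then less than one.

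For (a), decrease $\kappa$ if necessary so that $\nu\le1/1000$. All our models have the form (8), with $D\ge4$. Let $\ell=\lfloor v/2\rfloor$. Apply Proposition 1 on $v-\ell$ vertices, with $k=1$ and $\epsilon=c_*/2$. This gives a graph $\mathcal G_1$ whose minimum triangulations have $f_1$ edges, say. With $Q$ normalized by $v$, each of them has $Q(H)-Q(H^*)\ge c_*v^2/8-O(1)>v^2/70$.

The true graph will be the disjoint union of $\mathcal G_1$ and a graph $\mathcal G_2$ on the other $\ell$ vertices. Its minimum triangulations are the unions of minimum triangulations of the two parts.

Suppose first that $2\log(p_j/p_{j+1})\le v^2/100$ for some $j$ with $f_1+\ell-1\le j\le f_1+2\ell-4$. Let $\mathcal G_2$ be a path together with enough of the chords $(1,3),(2,4),\dots$ to have $j-f_1$ edges. It is decomposable and has maximum degree at most four. Minimum triangulations $H$ of the true graph have $j$ edges, and $H'=H^*\cup\mathcal G_2$ has $j+1$. By (5),

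$$-2\log\frac{p(H|X)}{p(H'|X)}\ge\Big(\frac1{70}-\frac1{100}-\frac1{1000}-o_p(1)\Big)v^2.$$

The constant is positive, so the count in Lemma 2 gives the conclusion.

If there is no such $j$, let $\mathcal G_2$ be the $\ell$-cycle. Minimum triangulations $H$ now have $f_1+2\ell-3$ edges. Let $H'$ be a minimum triangulation of $\mathcal G_1$ together with the cycle less one edge, so that $|H'|=f_1+\ell-1$. In (3), take $\Omega'$ to be $\Omega$ with the entries for that edge set to zero. This is a bounded perturbation of rank two that preserves the eigenvalue bounds. Hence $T(H')\le25v^2+C_1n$ on $\mathcal E$, for a constant $C_1$. Multiplying the $\ell-2$ prior ratios and using (4),

$$-2\log\frac{p(H|X)}{p(H'|X)}\ge\frac{(\ell-2)v^2}{100}-C_1n-O(v^2).$$

With $c=1/(400C_1)$ this is at least $v^3/400-O(v^2)$, and the conclusion follows again. □

## 3 Construction of the graphs

We now prove Proposition 1. The extremes in Lemma 1(b) are a graph with one large clique and a graph in which the $d_i$ are as nearly equal as possible. We construct a sparse graph for which every nearly minimum triangulation resembles one of these two. We then adjust their relative sizes one edge at a time.

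The following elementary facts will be used. Part (b) is the nested neighborhood argument of Yannakakis (1981), and part (c) uses the path argument of Rose, Tarjan and Lueker (1976).

**Lemma 4:** Let $H$ be decomposable and let $a\ge1$.

(a) If $Y$ and $Z$ are disjoint connected sets with no edge between them, the vertices having a neighbor in both form a complete set.

(b) Let $Y$ and $Z$ be disjoint complete sets. If there is an edge between any subsets of $Y$ and $Z$ that each have at least $a$ vertices, then $Y\cup Z$ becomes complete after deleting at most $2a$ vertices.

(c) If there is an edge between any two disjoint subsets of $P$ that each have at least $a$ vertices, then $P$ becomes complete after deleting at most $5a$ vertices.

### 3.1 A family of sparse graphs

For $0<\alpha<1$ there is a graph $\Lambda_\alpha$ on $V$, of maximum degree at most $2\lceil2/\alpha^2\rceil$, with an edge between any two disjoint sets of at least $\alpha v$ vertices. To see this, join each vertex to its images under $\lceil2/\alpha^2\rceil$ independent random permutations, discarding loops. One permutation misses a given pair of sets with probability at most $(1-\alpha)^{\alpha v}\le e^{-\alpha^2v}$. The probability that some pair is missed by all of them is at most $4^ve^{-2v}<1$.

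Set

$$t=\frac2{1+e^2}\approx0.23841,\quad s=et\approx0.64805,\quad x=1-s-t\approx0.11354,\quad z=s-\tfrac12\approx0.14805,$$

and note that $t-t^2/2=s^2/2$. Let $q$ be a large integer, and put

$$\eta=q^{-1/2},\quad w=\frac v{1+\eta},\quad\alpha=q^{-4},\quad D_1=2\lceil2/\alpha^2\rceil+q^2,\quad\alpha'=\alpha/D_1.$$

In this section the constants in $O(\cdot)$ are absolute, and $v$ is sufficiently large in terms of $q$. A set of *mass* $a$ has $\lfloor aw\rfloor$ vertices. Choose the following disjoint sets, whose total mass is less than $1+\eta$:

* *blocks* $A_1^-,\dots,A_q^-$ and $A_1^+,\dots,A_q^+$, each of mass $x/q$;
* a pool of mass $t-x+\eta$, from which we select one further block $A_0$ of mass $t-x+\phi$, where $|\phi|\le\eta$;
* *cells* $L_1,\dots,L_q$ and $R_1,\dots,R_q$, each of mass $1/(4q)$, and $M_1,\dots,M_{q-1}$, each of mass $z/q$.

Let $U$ be the union of the cells, so that $|U|=sw+O(v/q)$. Define the *windows*

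$$W_j=A_0\cup\bigcup_{i\le j}A_i^+\cup\bigcup_{i>j}A_i^-,\qquad0\le j\le q.$$

Each cell $P$ is assigned a window $W(P)$, namely $W(L_j)=W_0$, $W(M_j)=W_j$ and $W(R_j)=W_q$.

The *base graph* consists of the edges of $\Lambda_\alpha$ between each cell and its window, and the edges of $\Lambda_{\alpha'}$ inside each cell. Unused vertices are isolated. An *admissible* graph $\mathcal G$ is a base graph with at most $2v$ *extra* edges between $A_0$ and $U$, of which at most $40$ meet any vertex of $A_0$ and at most $q^2$ meet any vertex of $U$. Its maximum degree is at most a constant $D=D(q)$.

Let $K$ be the complete graph on $U$. Then $\mathcal G\cup K$ is a triangulation of $\mathcal G$, because every edge of $\mathcal G$ meets $U$. Let $F$ be the union of the complete graphs on the sets $P\cup W(P)$. Then $F$ is also a triangulation: a perfect ordering lists $W_0$, then $A_1^+,\dots,A_q^+$, then the cells. In this ordering the $d_i$ run through $0,1,\dots,|W_0|-1$, after which each remaining non-isolated vertex has $d_i=(t+\phi)w+O(v/q)$. There are $(1-t)w+O(v/q)$ such vertices. Hence

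$$|K|=\tfrac12s^2w^2+O(v^2/q),\qquad|F|=|K|+\phi w^2+O(v^2/q).\tag{9}$$

The same description gives, up to an error of $O(\eta)$,

$$\frac{Q(K)-Q(F)}{v^2}=\Big(\frac{s^2}2\log s-\frac{s^2}4\Big)-\Big\{\Big(t-\frac{t^2}2\Big)\log t-\frac{t^2}4\Big\}=\frac{s^2+t^2}4=c_*.\tag{10}$$

### 3.2 Two kinds of triangulation

Let $H$ be a triangulation of an admissible graph. By Lemma 4(c), each cell $P$ has a *core* $P^\circ$ that is complete in $H$ and omits at most $5\alpha'v$ vertices of $P$. Call two cells *fused* if $H$ has an edge between any subsets of their respective cores that each have at least $\alpha v$ vertices. Call a set *almost complete* if it becomes complete in $H$ after deleting $O(\alpha v)$ vertices.

**Lemma 5:** One of the following holds.

(i) All pairs of cells are fused, and $|K\setminus H|=O(v^2/q^2)$.

(ii) $A_0\cup P$ is almost complete for every cell $P$, and $|H\triangle F|\le39(|H|-|F|)+O(v^2/q)$.

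**Proof:** If $P$ and $P'$ are fused, then $P\cup P'$ is almost complete by Lemma 4(b).

If they are not fused, their cores contain sets $Y$ and $Z$, each of at least $\alpha v$ vertices, with no edge between them. By the property of $\Lambda_\alpha$, all but $2\alpha v$ vertices of $W(P)\cap W(P')$ have neighbors in both. So $W(P)\cap W(P')$ is almost complete by Lemma 4(a). Lemma 4(b) then shows that $B\cup P''$ is almost complete for every block $B\subseteq W(P)\cap W(P')$ and every cell $P''$ whose window contains $B$.

These statements concern $O(q^2)$ sets, which together miss $O(q^2\alpha v^2)=O(v^2/q^2)$ edges. This proves (i) when all pairs are fused.

Suppose that some pair is not fused. Since $A_0$ lies in every window, $A_0\cup P$ is almost complete for every $P$. The other edges of $F$ fall into three classes. We compare the edges that $H$ loses in each class with edges that it gains between distinct cells, ignoring errors of $O(v^2/q)$.

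*Edges meeting a block $A_i^-$ and no block $A_l^+$.* The cells whose windows contain $A_i^-$ are $L_1,\dots,L_q,M_1,\dots,M_{i-1}$. Let $j$ be the largest $i\le q$ for which these are pairwise fused, with $j=0$ if there is none. If $j<q$, there is an unfused pair whose windows both contain $A_0\cup A_{j+1}^-\cup\dots\cup A_q^-$. So we need only count lost edges that meet $A_1^-\cup\dots\cup A_j^-$, and there are none when $j=0$.

A vertex of $A_i^-$ meets at most $\{t+\eta+\frac14+z(i-1)/q\}w$ edges of this class. With $y=j/q$, the loss is therefore at most

$$\{xy(t+\eta+\tfrac14)+xzy^2/2\}\,w^2.$$

If $j\ge1$, the fused pairs of types $LL$ and $LM$ give a gain of $(\frac1{32}+\frac{zy}4)w^2$. For large $q$,

$$xy(t+\eta+\tfrac14)+xzy^2/2\le0.95\,\big(\tfrac1{32}+\tfrac{zy}4\big),\qquad0\le y\le1.$$

Indeed, the left side is convex, the right side is linear, and the inequality holds at $y=0$. At $y=1$ the left side is below $0.0639+x\eta$ and the right side is above $0.0648$.

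*Edges meeting a block $A_i^+$ and no block $A_l^-$.* The symmetric argument applies, with gains of types $RR$ and $RM$.

*Edges between $A_i^+$ and $A_l^-$.* These occur in $F$ only when $i<l$, and those with $l=i+1$ number $O(v^2/q)$ in total. If $l\ge i+2$, both blocks lie in the windows of the distinct cells $M_i$ and $M_{l-1}$. If these cells are not fused, $A_i^+\cup A_l^-$ is almost complete. If they are fused, a loss of at most $(xw/q)^2$ is accompanied by a gain of $(zw/q)^2$, and $x^2<0.95z^2$. Different pairs of blocks use different pairs of cells.

The three sets of gains are disjoint and lie outside $F$. Thus

$$|F\setminus H|\le0.95\,|H\setminus F|+O(v^2/q).$$

It follows that $|H|-|F|\ge0.05|H\setminus F|-O(v^2/q)$ and $|H\triangle F|\le1.95|H\setminus F|+O(v^2/q)$, which proves (ii). □

Call a triangulation *heavy* if it contains at least half the edges of $K$, and *light* otherwise. Let $f_h(\mathcal G)$ and $f_l(\mathcal G)$ be the smallest sizes of triangulations of the two kinds, and put $\Delta(\mathcal G)=f_l(\mathcal G)-f_h(\mathcal G)$. The graph $\mathcal G\cup K$ is heavy and has at most $|K|+Dv$ edges, and $F$ is light.

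Consider any triangulation with at most $\max(|F|,|\mathcal G\cup K|)$ edges. By (9), it is within $O(\eta v^2)$ edges of $K$ in case (i), and within $O(\eta v^2)$ edges of $F$ in case (ii). For large $q$ it is therefore heavy in case (i) and light in case (ii). Applying Lemma 5 to the smallest triangulation of each kind gives $f_h=|K|+O(v^2/q)$ and $f_l=|F|+O(v^2/q)$. Hence

$$\Delta(\mathcal G)=\phi w^2+O(\eta^2v^2).\tag{11}$$

**Lemma 6:** Let $H$ be a smallest heavy triangulation of an admissible graph $\mathcal G$. Call $a\in A_0$ *good* if its set of neighbors $N_{\mathcal G}(a)$ lies in a subset of $U$ that is complete in $H$ and has at least $v/(20q)$ vertices. All but $O(v/q)$ vertices of $A_0$ are good.

**Proof:** Case (i) holds for $H$. Let $U^\circ$ be the union of the cores, and put $g=v/(20q)$. Each core has at least $v/(8q)$ vertices and all pairs of cells are fused. So deleting fewer than $g$ vertices from $U^\circ$ leaves a connected set that meets every core.

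Unless $H[U^\circ]$ is complete, each of its cliques contains a separator of a junction tree, and deleting that separator disconnects it. In either case, every maximal complete subset of $U^\circ$ has at least $g$ vertices.

We have $|H\setminus K|\le Dv+|K\setminus H|=O(v^2/q^2)$. Thus only $O(v/q)$ vertices of $A_0$ have degree at least $g$ in $H$. Moreover, at most $15q\alpha'D_1v=O(v/q^3)$ vertices of $A_0$ have a $\mathcal G$-neighbor outside $U^\circ$.

Let $a$ be any other vertex of $A_0$. The set $Z=U^\circ\setminus N_H(a)$ is connected and meets every core, so each vertex of $N_{\mathcal G}(a)$ has an $H$-neighbor in $Z$. Lemma 4(a), with $Y=\{a\}$, shows that $N_{\mathcal G}(a)$ is complete in $H$. It extends to a maximal complete subset of $U^\circ$. □

### 3.3 Prescribing the difference in size

**Proof of Proposition 1:** We first bring $\Delta$ within $v$ of $k$. Take base graphs, and enlarge $A_0$ one vertex at a time from $\phi=-\eta$ to $\phi=\eta$. Each step adds edges at a single vertex. Joining that vertex to all others preserves decomposability and does not change the kind of a triangulation. So each of $f_h$ and $f_l$ increases by an amount between $0$ and $v$. By (11), $\Delta$ starts negative and ends above $\eta v^2/2>k$. Some base graph $\mathcal G_0$ therefore has

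$$k\le\Delta(\mathcal G_0)<k+v.$$

Next we add extra edges one at a time. Suppose that $\mathcal G$ is admissible and has fewer than $2v$ extra edges. Let $H_h$ and $H_l$ be smallest heavy and light triangulations. By Lemma 5(ii), after setting aside $O(q\alpha v)$ vertices, every remaining vertex of $A_0$ is adjacent in $H_l$ to every remaining vertex of $U$.

Choose a remaining $a\in A_0$ that is good for $H_h$ and meets fewer than $40$ extra edges. This is possible by Lemma 6, because $|A_0|\ge0.12v$ and at most $v/20$ vertices of $A_0$ meet $40$ extra edges. In the complete set that makes $a$ good, choose a remaining vertex $b\notin N_{\mathcal G}(a)$ that meets fewer than $q^2$ extra edges. These conditions exclude only $O(v/q^2)$ of at least $v/(20q)$ candidates.

The graph $\mathcal G\cup\{ab\}$ is admissible. It is contained in $H_l$, so $f_l$ is unchanged. Replacing the edges of $H_h$ at $a$ by edges to the complete set $N_{\mathcal G}(a)\cup\{b\}$ gives a heavy triangulation of the new graph with at most one more edge. So $f_h$ increases by $0$ or $1$, and $\Delta$ decreases by $0$ or $1$.

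Let $\mathcal G'$ be the graph reached after $2v$ such steps from $\mathcal G_0$, and take a smallest heavy triangulation of it. At each good vertex, retain only the edges of $\mathcal G_0$. The result is decomposable, since it arises by deleting the good vertices and reattaching them to complete subsets of $U$. It is a heavy triangulation of $\mathcal G_0$, and by Lemma 6 at least $2v-40\cdot O(v/q)\ge v$ edges have been removed. Therefore $f_h(\mathcal G')\ge f_h(\mathcal G_0)+v$, so $\Delta(\mathcal G')<k$. Some graph $\mathcal G$ along the way has $\Delta(\mathcal G)=k$ exactly.

For this graph, let $H_0$ and $H^*$ be smallest heavy and light triangulations. They have excess $0$ and $k$, and every triangulation of excess less than $k$ is heavy. All these triangulations have at most $|F|$ edges. Hence $H^*$ is within $O(\eta v^2)$ edges of $F$, and the others are within $O(\eta v^2)$ edges of $K$. The proposition follows from (10) and Lemma 1(a) when $q$ is large enough in terms of $\epsilon$. □

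## 4 An example with 59 variables

The bounded-degree construction requires very large $v$, but the same mechanism appears in small dense graphs. Let $A$ consist of 18 mutually non-adjacent vertices. Let $B$ consist of a complete graph on 37 vertices and 4 isolated vertices. Form $\mathcal G$ by joining every vertex of $A$ to every vertex of $B$.

To avoid a chordless four-cycle, a triangulation must complete $A$ or $B$, and either is enough. Completing $A$ adds 153 edges and gives the unique minimum triangulation $H_0$. Completing $B$ adds 154 edges and gives $H^*$. By (2), as $n\to\infty$ with $v=59$, the factor in $p(X|H^*)/p(X|H_0)$ that does not involve the data is asymptotic to

$$\frac1{\sqrt{2n}}\cdot\frac{\Gamma(19/2)^4\prod_{d=41}^{54}\Gamma((1+d)/2)}{\Gamma(21)^{18}}\approx\frac{e^{19.48}}{\sqrt{2n}}.$$

This expression favors the larger graph until $n$ is about $4\times10^{16}$. The logarithm of the remaining factor is asymptotically half the difference of a $\chi^2_{154}$ and a $\chi^2_{153}$ variable. It can decide the comparison for a particular data set, but its mean of $1/2$ gives no systematic support to $H_0$.

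## 5 Discussion

Our results are compatible with the fixed-dimension theorems of Fitch et al., and show how far those theorems extend. Under the G-prior and the uniform or multiplicity correction prior, with bounded eigenvalues and constant signal, order $v^2$ observations suffice for the posterior to include every true edge. Reaching the fewest edges is much slower. A guarantee over all such models requires $v=O(\sqrt{\log n})$, and at any polynomial sample size $n\gg v^2$ the excess can be of order $v^2/\log v$.

There is also no conflict with Niu et al. The triangulation $H^*$ is inclusion-minimal, since any smaller triangulation inside it would be light. Theorem 3 shows that if their conclusion is strengthened to minimum triangulations, the exponent $1/3$ cannot be exceeded with a prior on the number of edges.

Several limitations remain. Our degree bound $D(\epsilon)$ is very large, and we do not know the best constant for a given small degree. For the fixed prior, Theorems 1 and 2 determine the constant only to within $2\log\kappa$, and Theorem 2 requires $2\log\kappa<c_*$. The lower bounds concern graph structure, and do not imply poor estimation of $\Sigma$. Finally, priors that depend on clique and separator sizes (Bornn and Caron 2011; Green and Thomas 2018) could offset the term $Q$, and they fall outside Theorem 3.

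## References

Armstrong, H., Carter, C. K., Wong, K. F. K., and Kohn, R. (2009). "Bayesian covariance matrix estimation using a mixture of decomposable graphical models." *Statistics and Computing*, 19: 303–316.

Bornn, L. and Caron, F. (2011). "Bayesian clustering in decomposable graphs." *Bayesian Analysis*, 6: 829–846.

Carvalho, C. M. and Scott, J. G. (2009). "Objective Bayesian model selection in Gaussian graphical models." *Biometrika*, 96: 497–512.

Davidson, K. R. and Szarek, S. J. (2001). "Local operator theory, random matrices and Banach spaces." In *Handbook of the Geometry of Banach Spaces*, volume I, 317–366. North-Holland.

Dawid, A. P. and Lauritzen, S. L. (1993). "Hyper Markov laws in the statistical analysis of decomposable graphical models." *The Annals of Statistics*, 21: 1272–1317.

Dempster, A. P. (1972). "Covariance selection." *Biometrics*, 28: 157–175.

Dereniowski, D. and Stański, A. (2018). "On tradeoffs between width- and fill-like graph parameters." arXiv:1802.09620.

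Fitch, A. M., Jones, M. B., and Massam, H. (2014). "The performance of covariance selection methods that consider decomposable models only." *Bayesian Analysis*, 9: 659–684.

Green, P. J. and Thomas, A. (2018). "A structural Markov property for decomposable graph laws that allows control of clique intersections." *Biometrika*, 105: 19–29.

Jog, V. and Loh, P.-L. (2015). "On model misspecification and KL separation for Gaussian graphical models." arXiv:1501.02320.

Jones, B., Carvalho, C., Dobra, A., Hans, C., Carter, C., and West, M. (2005). "Experiments in stochastic computation for high-dimensional graphical models." *Statistical Science*, 20: 388–400.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Clarendon Press.

Lee, K. and Cao, X. (2021). "Bayesian inference for high-dimensional decomposable graphs." *Electronic Journal of Statistics*, 15. arXiv:2004.08102.

Lipton, R. J., Rose, D. J., and Tarjan, R. E. (1979). "Generalized nested dissection." *SIAM Journal on Numerical Analysis*, 16: 346–358.

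Luce, R. and Ng, E. G. (2014). "On the minimum FLOPs problem in the sparse Cholesky factorization." *SIAM Journal on Matrix Analysis and Applications*, 35: 1–21.

Misra, S., Vuffray, M., and Lokhov, A. Y. (2020). "Information theoretic optimal learning of Gaussian graphical models." *Proceedings of the 33rd Conference on Learning Theory*.

Niu, Y., Pati, D., and Mallick, B. K. (2021). "Bayesian graph selection consistency under model misspecification." *Bernoulli*, 27: 637–672.

Rose, D. J., Tarjan, R. E., and Lueker, G. S. (1976). "Algorithmic aspects of vertex elimination on graphs." *SIAM Journal on Computing*, 5: 266–283.

Scott, J. G. and Carvalho, C. M. (2008). "Feature-inclusion stochastic search for Gaussian graphical models." *Journal of Computational and Graphical Statistics*, 17: 790–808.

Yannakakis, M. (1981). "Computing the minimum fill-in is NP-complete." *SIAM Journal on Algebraic and Discrete Methods*, 2: 77–79.

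## Appendix

In the proofs of Lemmas 1–3, vertices are numbered according to a perfect ordering of $H$.

**Proof of Lemma 1:** (a) The sum $\sum_i\binom{d_i}j$ counts the complete sets of size $j+1$. These counts determine the multiset of the $d_i$, and hence $Q$. Changing one edge changes such a count by at most $v^{j-1}$. For fixed $j\ge1$, the values of $v^{-1}\sum_i(d_i/v)^j$ for $H$ and $H'$ therefore differ by $O_j(|H\triangle H'|/v^2+1/v)$. Now approximate $y\log y$ uniformly on $[0,1]$ by a polynomial.

(b) Write $|H|=\sigma^2v^2/2$ and $J(\sigma)=\int_0^\sigma y\log y\,dy=\frac{\sigma^2}2\log\sigma-\frac{\sigma^2}4$. Since $J$ is uniformly continuous on $[0,1]$, it suffices to show that

$$J(\sigma)-c_*\le Q(H)/v^2\le J(\sigma)+O(1/v).$$

We may assume $\sigma>0$. Let $\max_id_i=\sigma_0v$. A perfect ordering can begin with any clique, so the values $0,1,\dots,\sigma_0v$ all occur among the $d_i$. In particular $\sigma_0\le\sigma$. Bounding $\log(d_i/v)$ by $\log\sigma_0$ in the remaining terms gives

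$$Q(H)/v^2\le J(\sigma_0)+\tfrac12(\sigma^2-\sigma_0^2)\log\sigma_0+O(1/v)\le J(\sigma)+O(1/v).$$

For the lower bound, the function $\psi(y)=y\log(y/\sigma)$ decreases to its minimum at $a=\sigma/e$. Since $d_i\le i-1$,

$$\frac{Q(H)}{v^2}-\frac{\sigma^2}2\log\sigma=\frac1v\sum_i\psi(d_i/v)\ge\int_0^1\psi(\min(y,a))\,dy=\frac{a^2}4-a.$$

Hence $Q(H)/v^2-J(\sigma)\ge(1+e^2)a^2/4-a\ge-c_*$. □

**Proof of Lemma 2:** Given any ordering, process the vertices of $\mathcal G$ from last to first, completing the set of earlier neighbors at each step. The result is a triangulation, so it has at least $f$ edges. It is contained in every triangulation for which the ordering is perfect. Thus $|\mathcal N_k|\le v!\sum_{j\le k}\binom mj=e^{o(v^2)}$.

Fix a triangulation $H$. Since $\Omega\in P_H$, the regression of variable $i$ on its predecessors involves only $\mathrm{pa}(i)$. Call its residual variance $\sigma_i^2$. Conditionally on the earlier columns of $X$,

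$$Y_i=n\,(S_{i|\mathrm{pa}(i)}-S_{i|\{1,\dots,i-1\}})/\sigma_i^2\sim\chi^2_{i-1-d_i}.$$

Therefore $Y_H=\sum_iY_i\sim\chi^2_{m-|H|}$. On $\mathcal E$, both Schur complements lie between $(1-\theta)\sigma_i^2$ and $(1+\theta)\sigma_i^2$, so

$$Y_H/(1+\theta)\le T(H)\le Y_H/(1-\theta).$$

For each $\epsilon>0$, the Chernoff bound gives $P(|Y_H-(m-|H|)|>\epsilon v^2)\le2e^{-c(\epsilon)v^2}$ with $c(\epsilon)>0$. A union bound over $\mathcal N_k$ completes the proof, because $\theta\to0$ and $k=o(v^2)$. □

**Proof of Lemma 3:** The bound on $T$ is a sample version, for several missing edges, of the Kullback–Leibler separation studied by Jog and Loh (2015).

Take a maximal matching in $\mathcal G\setminus H$, with $j\ge1$ edges. Joining its $2j$ vertices to all other vertices turns $H$ into a triangulation of $\mathcal G$. Hence $f\le|H|+2jv$.

Let $B$ be the symmetric matrix with entries $\operatorname{sign}(\Omega_{ab})$ on the matching and zeros elsewhere. Then $\|B\|=1$ and $\|B\|_F^2=2j$. On $\mathcal E$, for large $v$, we have $\|S^{-1}\|\le2\kappa$ and $\|S^{-1}-\Omega\|\le2\kappa\theta\le\rho/2$. Thus $\operatorname{tr}(S^{-1}B)\ge j\rho$.

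Put $u=\rho/(16\kappa^2)$ and $S'=S+uB$. Since $u\|S^{-1}\|\le1/8$, the matrix $S'$ is positive definite. It agrees with $S$ on the diagonal and on the edges of $H$, so

$$\log\det S'\le\sum_i\log S'_{i|\mathrm{pa}(i)}=\sum_i\log S_{i|\mathrm{pa}(i)}.$$

Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain

$$T(H)/n\ge\log\det S'-\log\det S\ge uj\rho-8\kappa^2u^2j=\frac{j\rho^2}{32\kappa^2}.\qquad\square$$

**Proof of Lemma 4:** (a) If two such vertices were non-adjacent, shortest paths joining them through $Y$ and through $Z$ would form a chordless cycle of length at least four.

(b) We may assume $|Y|\ge a$. There is no chordless four-cycle, so the neighborhoods in $Z$ of the vertices of $Y$ are nested. List $Y$ in increasing order of these neighborhoods. The vertices of $Z$ not adjacent to vertex number $\lceil a\rceil$ have no edge to the first $\lceil a\rceil$ vertices, so there are fewer than $a$ of them. Delete them and the first $\lceil a\rceil-1$ vertices of $Y$.

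(c) We may assume $|P|>5a$. Consider the last $\lceil3a\rceil$ vertices in a perfect ordering of $H[P]$. They induce a graph with a component $Y$ of size at least $a$, since otherwise the components could be grouped into two sets of size at least $a$ with no edge between them.

Of the vertices that precede this final segment, fewer than $a$ have no neighbor in $Y$. The rest are pairwise adjacent. To see this, suppose that two of them are not, and take a shortest path joining them through $Y$. The vertex of this path that comes last in the ordering is an interior vertex. Its two neighbors on the path must be adjacent, which is a contradiction. We have deleted at most $\lceil3a\rceil+a\le5a$ vertices. □
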